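# Near-Optimal Information Gathering with Overlapping Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the information access problem of Etzioni, Hanks, Jiang, Karp, Madani and Waarts, each of $n$ sources has a known positive delay, a price, and a probability of supplying a requested item. Any number of queries may be in progress at once. The cost model asks for a schedule that minimizes the expected sum of money and time spent until the item arrives or the sources are exhausted. Etzioni et al. gave a 32-approximation for this model.*

*We give an efficient polynomial time approximation scheme. For each fixed $\varepsilon>0$ it achieves ratio $1+\varepsilon$ with $O(n\log n)$ arithmetic operations. The scheme also handles $m$ items, each supplied independently with a probability that depends only on the source. There it comes within $1+\varepsilon$ of the best adaptive schedule with $O(n\log n+nm^2)$ operations. We also show that, unless P = NP, there is no fully polynomial scheme, even for one item and equal delays.*

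## 1. Introduction

An agent that buys information from remote services pays twice, once in money and once in waiting. A query sent early saves time if it turns out to be needed, and wastes its price if another query succeeds. Etzioni et al. [5] formalized this tradeoff as the *information access problem*. This paper determines how well their *cost model* can be approximated in polynomial time.

There are $n$ sources and $m\ge1$ items. Querying source $i$ is called *job* $i$. The job has a *duration* $t_i>0$, a *price* $d_i\ge0$ and a *success probability* $p_i=1-q_i\in[0,1]$, all rational. It supplies item $j$ with probability $p_i$, and these $nm$ events are independent. The price is paid when the job starts, and its answers arrive $t_i$ time units later. Each job may be started once, and jobs may overlap freely.

An execution ends as soon as all $m$ items have arrived or all $n$ jobs have completed. Its *overall cost* is the time at which it ends plus the total price of the jobs started before that time.

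An *adaptive* schedule may base its decisions on all answers received so far. An *oblivious* schedule fixes a start time for every job and follows this timetable until the execution ends. For $m=1$ adaptivity gives no advantage, since an execution continues only while every job fails. We write OPT for the infimum of the expected overall cost over adaptive schedules. Figure 1 compares the earlier bounds with ours.

| Case | Earlier results | This paper ($\varepsilon$ fixed) |
|---|---|---|
| One item | ratio 32 in time $O(n^2)$ [5] | ratio $1+\varepsilon$, $O(n\log n)$ operations |
| $m$ items, adaptive optimum | constant ratio if the $p_i$ are bounded away from 1 [5] | ratio $1+\varepsilon$ for all $p_i$, $O(n\log n+nm^2)$ operations |
| One item, equal durations | PTAS [10]; NP-hard [7] | ratio $1+\varepsilon$, $O(n\log n)$ operations; no FPTAS unless P = NP |

Figure 1: Results for the cost model.

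### 1.1 Our Results

Let $f(\varepsilon)=2^{O(\varepsilon^{-4}\log^4(1/\varepsilon))}$. Our main result, Theorem 2.10, is a deterministic algorithm that constructs an adaptive schedule of expected overall cost at most $(1+\varepsilon)\mathrm{OPT}$ with
$$O(n\log n)+f(\varepsilon)\,nm^2$$
arithmetic operations. For one item the output is an ordinary timetable, and the result replaces the ratio $2\times4\times4$ of [5] by $1+\varepsilon$. For every $m$, a variant finds an oblivious schedule within $1+\varepsilon$ of the best oblivious schedule (Theorem 2.11).

Two obstacles have to be overcome. The first is overlap. The schedules of [5] consist of *batches*, each started only when the preceding one has completed, and such schedules cannot approach the optimum. For example, take one item and three jobs whose triples $(t_i,d_i,p_i)$ are $(1,0,\frac12)$, $(1,2,\frac12)$ and $(2,0,0)$. Starting the first and third jobs at time 0 and the second at time 1 costs $5/2$. Every batch schedule costs at least $11/4$.

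The second obstacle is adaptivity. For $m>1$, the analysis of [5] loses a constant factor in passing from an adaptive schedule to an oblivious one.

We address both with one deterministic statement, Theorem 2.6. Give job $i$ a weight of about $-\ln q_i$. Every execution can be rewritten on-line into a restricted form, so that its cost grows by a factor $1+O(\varepsilon)$ and the weight of the jobs whose answers have been read never falls behind. The restricted executions have only $f(\varepsilon)n$ configurations. Since the rewritten execution is never behind in weight, it always knows enough to imitate the next decision of an adaptive schedule.

Finally, we show that the problem is strongly NP-hard for one item and equal durations, and that it has no fully polynomial scheme unless P = NP. Under the exponential time hypothesis, the factor $f(\varepsilon)$ must be exponential in some positive power of $1/\varepsilon$ (Theorem 3.3). We do not treat the reward models of [5].

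### 1.2 Related Work

The closest work is [5], and we know of no later improvement of its ratios for the unrestricted cost model. With one item and equal durations, the model is equivalent to testing a series system in batches with a setup cost (Lemma 3.1). For that problem Daldal et al. [4] obtained ratio $6.829+\varepsilon$, Segev and Shaposhnik [10] gave a PTAS, and Tan, Xu and Nagarajan [11] gave a strongly polynomial algorithm with ratio about 1.707. See [12] for a survey.

Harris, Nagarajan and Tan [7] study subadditive batch costs. Their ratio $5+\varepsilon$ for tree costs applies when a batch is charged its total price plus its longest duration, but the comparison is then with the best batch schedule. They also prove that the setup-cost problem is NP-hard. We give our own reduction because excluding a fully polynomial scheme calls for an inverse-polynomial gap. Variants with deadlines are studied by Agnetis et al. [2], who prove strong NP-hardness when the number of parallel testers is limited, and by Wang [13].

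Several of our tools come from earlier work. Fractions of jobs, and the ordering of jobs by price per unit of $-\ln q_i$, are from [5]. Geometric rounding, the postponement of surplus jobs to a later scale, and dynamic programming over a few consecutive scales follow Afrati et al. [1]. Leaving the sensitive dimension of a problem unrounded is in the spirit of Megow and Verschae [9]. Replacing independent trials by a random threshold on accumulated log-failure is a standard device, used in scheduling by Crutchfield et al. [3]. Our contribution is the on-line rewriting that makes these tools work with overlapping jobs and adaptive decisions.

## 2. An Approximation Scheme for the Cost Model

### 2.1 Runs and Rewritings

Fix $\varepsilon\le1/40$ with $1/\varepsilon$ an integer, and put
$$\delta=\varepsilon^6,\qquad h=1+\Big\lceil\log_{1+\varepsilon}\frac1{\varepsilon\delta}\Big\rceil,\qquad \gamma=\frac{\varepsilon}{h},\qquad N=\frac{3h^2}{\varepsilon^2},\qquad L=\Big\lceil\log_2\frac{4N}{\delta}\Big\rceil .$$
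Since $NL=O(\varepsilon^{-4}\log^3(1/\varepsilon))$, taking $\varepsilon$ below an absolute constant ensures that
$$NL\delta\le\varepsilon. \tag{1}$$

Let $t_{\min}=\min_i t_i$. We raise every price to at least $\varepsilon t_{\min}/n$. Each execution lasts at least $t_{\min}$, so its cost grows by a factor of at most $1+\varepsilon$. Until Theorem 2.10, the symbols $d_i$ and OPT refer to the raised prices.

Let $U=\sum_i(d_i+t_i)$. Give each job a positive rational *weight* $w_i$ such that
$$|e^{-w_i}-q_i|\le\eta,\qquad\text{where }\ \eta=\frac{\varepsilon t_{\min}}{nm(n+1)U}. \tag{2}$$
This is possible also when $q_i$ is 0 or 1. The weights undergo no further rounding.

A *system* is a finite set of *pieces*, each with a positive price, a nonnegative duration and a positive weight. The jobs themselves form the *original system*.

A *run* of a system is a sequence of operations $\mathrm{start}(a)$ and $\mathrm{read}(a)$. Each operation occurs at most once, and a piece can be read only after it has been started. A *timing* of a run gives its operations nonnegative, nondecreasing stamps, such that the stamp of $\mathrm{read}(a)$ is at least the stamp of $\mathrm{start}(a)$ plus the duration of $a$. The *earliest timing* gives each operation in turn the least possible stamp.

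For a run $\sigma$ we define:

- $D(\sigma)$, the total price of the pieces started;
- $T(\sigma)$, the least last stamp of any timing, which the earliest timing attains (it is 0 for the empty run);
- $H(\sigma)$, the total weight of the pieces read;
- $OC(\sigma)=D(\sigma)+T(\sigma)$.

A *rewriting* is a map $\Phi$ from the runs of one system to the runs of another, with three properties:

1. The empty run is mapped to the empty run.
2. If $\sigma$ is a prefix of $\sigma'$, then $\Phi(\sigma)$ is a prefix of $\Phi(\sigma')$.
3. $H(\Phi(\sigma))\ge H(\sigma)$ for every $\sigma$.

A composition of rewritings is a rewriting.

### 2.2 The Window Schedule

The construction has three steps. We assign each job a level, gather the jobs of each level into at most $N$ bundles, and then schedule the bundles by a dynamic program that keeps track of $L$ consecutive levels.

**Levels.** Let the *rounded price* $d_i'$ be the largest integer power of $1+\varepsilon$ that is at most $d_i$. Let $t_i'$ be the largest such power that is at most $(1-\varepsilon)t_i$. With $\kappa=1+3\varepsilon$ we have
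$$d_i\le(1+\varepsilon)d_i',\qquad t_i\le\kappa t_i'.$$
The *size* of job $i$ is $z_i=\max(d_i',\varepsilon t_i')$.

For an integer $\ell$, put $g_\ell=\delta2^\ell$. Job $i$ is *cheap at $\ell$* if $d_i'\le\gamma2^\ell$, and *short at $\ell$* if $t_i'\le g_\ell$. Its *type at $\ell$* is the pair $(d_i',t_i')$, with the first entry replaced by the word "cheap" if it is cheap, and the second by the word "short" if it is short.

We process $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0=\lceil\log_2\min_i z_i\rceil$. The *candidates at $\ell$* are the jobs of size at most $2^\ell$ that do not yet have a level. For each type, list its candidates by nonincreasing $w_i/d_i'$. Take the shortest prefix of the list whose total rounded price is at least $2^\ell$, or the whole list if there is no such prefix. These jobs form a *group* and receive *level* $\ell$.

Once $2^\ell\ge U$, all remaining jobs receive a level. Hence every occupied level satisfies $2^\ell<2U$.

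**Bundles.** In a group whose type is not cheap, each job is a *bundle* by itself. A cheap group of level $\ell$ is cut into bundles of consecutive jobs: we close a bundle as soon as its rounded price reaches $\gamma2^\ell$, and any leftover jobs form the last bundle. A bundle of a cheap group thus has rounded price less than $2\gamma2^\ell$.

For a bundle $b$, let $d(b)=\sum_{i\in b}d_i$ and $t(b)=\max_{i\in b}t_i$.

**Lemma 2.1** *Each level $\ell$ has at most $N$ bundles, and each of them has $t(b)\le2^{\ell+1}/\varepsilon$. For every $\lambda$, the bundles of level at most $\lambda-L$ have total price at most $g_\lambda$, and each of them has $t(b)\le g_\lambda$.*

**Proof.** A candidate at $\ell$ that is not short has $t_i'\in(\delta2^\ell,2^\ell/\varepsilon]$. So the second entry of a type takes at most $h$ values. Fix one of them.

Every group of level $\ell$ has rounded price at most $2^{\ell+1}$. The cheap group therefore has at most $2/\gamma+1\le3/\gamma$ bundles. A group whose first entry is $d>\gamma2^\ell$ has at most $2^{\ell+1}/d$ jobs. Summing over these powers $d$ of $1+\varepsilon$ gives at most $(2/\gamma)(1+1/\varepsilon)$. The level thus has at most $h(5+2/\varepsilon)/\gamma\le N$ bundles.

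A bundle of level $\ell$ has rounded price at most $2^\ell$, so $d(b)\le2^{\ell+1}$. Also $t(b)\le\kappa2^\ell/\varepsilon\le2^{\ell+1}/\varepsilon$. For the levels up to $\lambda-L$, both the total price and the largest duration are therefore at most $4N2^{\lambda-L}\le g_\lambda$. ∎

**The Window Process.** A *configuration* consists of a *top level* $\lambda$, which is an occupied level or $-\infty$, and a status for every bundle. A bundle is *idle*, *done*, or *running* with a counter $\rho_b$. We require that:

- bundles of level above $\lambda$ are idle;
- bundles of level at most $\lambda-L$ are done;
- every counter is a multiple of $g_\lambda$ in $[0,2^{\lambda+1}/\varepsilon]$.

Initially $\lambda=-\infty$ and all bundles are idle. There are three kinds of *moves*, each with a *charge*.

1. *Launch* an idle bundle $b$ of level at most $\lambda$. It becomes running, with $\rho_b=g_\lambda\lceil t(b)/g_\lambda\rceil$. The charge is $d(b)$.
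2. *Collect* a running bundle $b$. It becomes done, and every other counter $\rho$ becomes $\max(0,\rho-\rho_b)$. The charge is $\rho_b$.
3. *Raise* the top level to the next occupied level $\lambda'$. All bundles of level at most $\lambda'-L$ become done. The remaining counters are rounded down to multiples of $g_{\lambda'}$. The charge is $2g_{\lambda'}$.

Moves preserve the requirements, by Lemma 2.1 and because $2^{\lambda+1}/\varepsilon$ is a multiple of $g_\lambda$. Some move is available unless all bundles are done.

A *play* is a sequence of moves from the initial configuration. It has at most $3n$ moves. For a play $\mu$, let $C(\mu)$ be its total charge and $H(\mu)$ the total weight of the jobs in done bundles. This lets us speak also of rewritings from runs to plays.

A *state* is a pair $(x,r)$, where $x$ is a configuration and $r$ counts the items not supplied by done bundles. The state is *terminal* if $r=0$ or all bundles are done. Put $V(x,r)=0$ for terminal states, and otherwise
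$$V(x,r)=\min_{o}\Big\{\mathrm{charge}(o)+\mathbf E\big[V(x_o,\mathrm{Bin}(r,q_o))\big]\Big\}. \tag{3}$$
Here $o$ ranges over the moves from $x$, and $x_o$ is the resulting configuration. The number $q_o$ is the product of the $q_i$ over the jobs whose bundles become done in the move. Let $V_0$ be the value at the initial configuration with $r=m$.

The *window schedule* always chooses a move attaining the minimum in (3), and carries it out as follows.

- To launch $b$, it starts the jobs of $b$.
- To collect $b$, it waits $\rho_b$ time units.
- To raise to $\lambda'$, it starts the jobs of all idle bundles of level at most $\lambda'-L$, and waits $g_{\lambda'}$ time units.

It looks at the answers of a bundle only when that bundle becomes done.

**Lemma 2.2** *The window schedule is feasible, and its expected overall cost is at most $V_0$.*

**Proof.** We claim that after each move the jobs of done bundles have completed, and the jobs of each running bundle $b$ will complete within time $\rho_b$. Launching and collecting clearly preserve this. In a raise, the bundles that become done finish during the wait, by Lemma 2.1. Any other running bundle has remaining time at most $\max(0,\rho_b-g_{\lambda'})$, which is at most its new counter.

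The money and time spent on a move are at most its charge; for a raise this again uses Lemma 2.1. The answers examined in a move are independent of those examined earlier, so $r$ changes with the law used in (3). The execution ends no later than the first terminal state. ∎

### 2.3 Analysis of the Window Schedule

We bound $V_0$ in three steps. First we rewrite an arbitrary run, at no extra cost, so that it respects the order within each group and avoids high levels. Next we turn this run into a play, losing a factor $1+28\varepsilon$. Finally we show that the rewriting carries over to adaptive schedules. Only the last step involves probability.

#### 2.3.1 Every Run Can Be Put in Order

A run of small cost might start a very long job and never read it. The first lemma removes such starts. Let the *rounded system* consist of the jobs with prices $d_i'$, durations $t_i'$ and weights $w_i$.

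**Lemma 2.3** *There is a rewriting from the original system to the rounded system that increases neither $D$ nor $T$, and such that the image of a run $\sigma$ starts only jobs of size at most $OC(\sigma)$.*

**Proof.** Give $\sigma$ its earliest timing, and let $s_j$ be the stamp of $\mathrm{start}(j)$. Process the operations in order. At an operation $o$ with stamp $\theta$, output $\mathrm{start}(j)$ for each job $j$ such that:

- $\sigma$ starts $j$ at or before $o$;
- $\varepsilon t_j\le\theta$;
- $\mathrm{start}(j)$ has not yet been output.

Output these starts by nondecreasing $t_j$. Then output $o$ if it is a read.

The stamp of $\mathrm{read}(j)$ is at least $t_j$, so $j$ is started before it is read. The output at $o$ depends only on the operations up to $o$, and all reads are retained. Hence this is a rewriting. Clearly $D$ does not increase.

Keep the stamps of the reads, and give $\mathrm{start}(j)$ the stamp $\max(s_j,\varepsilon t_j)$. To check that the stamps are nondecreasing, let $\theta^-$ be the stamp of the operation before $o$, or 0 if there is none. If $o$ is a start, then $\theta=\theta^-$. Only its own job can then be output, with stamp $\theta$. If $o$ is a read, each job output at $o$ satisfies $s_j\le\theta^-<\varepsilon t_j\le\theta$, and these jobs are output in the order of their stamps. Moreover, the stamp of $\mathrm{read}(j)$ is at least
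$$s_j+t_j\ge\max(s_j,\varepsilon t_j)+t_j'.$$
So we have a timing, and $T$ does not increase.

Finally, each job started in the image has $d_j'\le D(\sigma)$ and $\varepsilon t_j'\le T(\sigma)$. ∎

**Lemma 2.4** *Let $a_1,\dots,a_k$ be pieces with equal prices, equal durations and nonincreasing weights. In a run, replace the $j$th start of one of these pieces by $\mathrm{start}(a_j)$, and the $j$th read of one of them by $\mathrm{read}(a_j)$, for every $j$. This is a rewriting, and it increases neither $D$ nor $T$.*

**Proof.** Fix a timing and keep all its stamps. The first $j$ reads concern $j$ distinct pieces, so one of them was started at the $j$th start or later. Thus the $j$th read follows the $j$th start, and their stamps differ by at least the common duration. The result is therefore a run with a valid timing and the same total price. Prefixes are mapped to prefixes. The weight read cannot decrease, since $a_1,\dots,a_j$ are the $j$ heaviest pieces. ∎

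Choose a rational $u>0$ such that every $d_i'$ is an integer multiple of $u$. To *cut* job $i$ is to replace it by $d_i'/u$ pieces, each with price $u$, weight $uw_i/d_i'$ and the current duration of the job. Cutting is used only in the analysis.

The *final system* is obtained from the rounded system as follows. Each job that is cheap at its own level is cut. All pieces of each job that is short at its own level receive duration 0. We list the pieces of a group in the order of its jobs, keeping the pieces of each job together.

**Lemma 2.5** *There is a rewriting $\Psi$ from the original system to the final system with the following properties. Let $\sigma$ be a nonempty run and let $\ell^*=\lceil\log_2OC(\sigma)\rceil$. Then:*

*(a) $D(\Psi(\sigma))\le D(\sigma)$ and $T(\Psi(\sigma))\le T(\sigma)$.*

*(b) Within each group, the $j$th start and the $j$th read of $\Psi(\sigma)$, if present, concern the $j$th piece of the group.*

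*(c) $\Psi(\sigma)$ starts only pieces of level at most $\ell^*$.*

**Proof.** Apply Lemma 2.3. Then, for $\ell=\ell_0,\ell_0+1,\dots$, perform a *stage* with three parts.

1. Cut each candidate at $\ell$ that is cheap at $\ell$ and has not yet been cut. Replace its start by the starts of all its pieces, and its read by the reads of all its pieces.
2. Give duration 0 to all pieces of the candidates that are short at $\ell$.
3. For each type at $\ell$, apply Lemma 2.4 to the pieces of all its candidates, in list order.

The first two parts are rewritings that preserve $D$, and any timing carries over with the same stamps.

We check that Lemma 2.4 applies in the third part. A job that is cheap or short at some value of $\ell$ remains so at all larger values. Hence a candidate that is not cheap is still uncut, and one that is not short still has duration $t_i'$. All pieces of one type therefore have equal prices and equal durations. The weight of a piece of job $i$ is its price times $w_i/d_i'$, so the weights are nonincreasing along the list.

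Stages above the highest occupied level do nothing. The composition $\Psi$ of all these rewritings ends in the final system and satisfies (a).

A group of level $\ell$ is a prefix of the list of its type, so (b) holds for it after stage $\ell$. Later stages do not touch its pieces.

For (c), note that after Lemma 2.3 only jobs of size at most $2^{\ell^*}$ are started. If $\ell^*<\ell_0$, nothing is started and we are done. Otherwise the size bound persists through the stages $\ell\le\ell^*$, since these only substitute pieces of jobs of size at most $2^\ell$. After stage $\ell^*$, each started piece therefore belongs either to a job of level below $\ell^*$ or to a candidate at $\ell^*$.

Within each type at $\ell^*$, the started pieces form a prefix of the list, and their total price is at most $D(\sigma)\le2^{\ell^*}$. The group of that type is either the whole list or a prefix of price at least $2^{\ell^*}$. Prices are positive, so the group contains all the started pieces of the type. Thus (c) holds after stage $\ell^*$. Later stages concern only jobs of higher level and leave the run unchanged. ∎

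#### 2.3.2 Comparing Runs with Plays

**Theorem 2.6** *There is a rewriting $\Phi$ from the runs of the original system to plays such that $C(\Phi(\sigma))\le(1+28\varepsilon)\,OC(\sigma)$ for every run $\sigma$.*

**Proof.** The pieces of a bundle are consecutive in their group. Call the first of them the *leader* of the bundle. We obtain $\Phi(\sigma)$ by scanning $\Psi(\sigma)$.

- When the leader of $b$ is started, raise until the top level is at least the level of $b$. Then launch $b$ if it is idle.
- When the leader of $b$ is read, collect $b$ if it is running.
- Ignore all other operations.

These moves are legal, and prefixes are mapped to prefixes. A bundle is done once its leader has been read. By Lemma 2.5(b), no piece of a bundle is read before its leader. Hence $H(\Phi(\sigma))\ge H(\Psi(\sigma))\ge H(\sigma)$, and $\Phi$ is a rewriting.

Let $\sigma$ be nonempty, and put $X=OC(\sigma)$ and $\ell^*=\lceil\log_2X\rceil$. By Lemma 2.5(c) the top level never exceeds $\ell^*$. We have
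$$\sum_{\ell\le\ell^*}2^\ell\le4X,\qquad\sum_{\ell\le\ell^*}g_\ell\le4\delta X. \tag{4}$$

*Raises.* By (4), their total charge is at most $8\delta X$.

*Launches.* Consider the launched bundles of one group of level $\ell$. By Lemma 2.5(b), all but at most one of them have all their pieces started in $\Psi(\sigma)$. An exception can occur only in a cheap group, and its rounded price is less than $2\gamma2^\ell$. A level has at most $h$ cheap groups. So the launches are charged at most
$$(1+\varepsilon)\Big(D(\sigma)+\sum_{\ell\le\ell^*}2h\gamma2^\ell\Big)\le(1+\varepsilon)D(\sigma)+9\varepsilon X.$$

*Collections.* Give $\Psi(\sigma)$ its earliest timing. Let $\theta_b$ be the stamp at which the leader of $b$ is started, and let $\tau_b$ be the leader's duration in the final system. Suppose $b$ is launched at top level $\lambda$. If its type is short, then $t(b)\le\kappa g_\lambda\le2g_\lambda$. Otherwise $t(b)\le\kappa\tau_b$. In either case its initial counter satisfies
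$$\rho_b\le\kappa\tau_b+3g_\lambda. \tag{5}$$

During the scan, let $\theta$ be the current stamp and $c$ the total charge of the collections so far. Let $e$ be a quantity that starts at 0 and grows by $3g_\lambda$ at each launch made at top level $\lambda$. We claim that
$$c\le\kappa\theta+e,\qquad c+\rho_b\le\kappa\max(\theta,\theta_b+\tau_b)+e\quad\text{for each running }b. \tag{6}$$

Increasing $\theta$ preserves (6). So does a raise, which only lowers or discards counters. A launch preserves (6) by (5).

When $b$ is collected we have $\theta\ge\theta_b+\tau_b$. The new value of $c$ is $c+\rho_b$, which is therefore at most $\kappa\theta+e$. For any other running bundle $a$, the quantity $c+\rho_a$ becomes $\max(c+\rho_a,\,c+\rho_b)$, and both terms obey the bound required for $a$. This proves (6).

At most $NL$ bundles are launched at any one top level. By (4), $e\le12NL\delta X$ at the end of the scan. So the collections are charged at most $\kappa T(\sigma)+12NL\delta X$.

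Adding the three bounds and using (1), we obtain
$$C(\Phi(\sigma))\le(1+3\varepsilon)X+9\varepsilon X+16NL\delta X\le(1+28\varepsilon)X.\qquad∎$$

#### 2.3.3 From Runs to Adaptive Schedules

Consider the following *run problem*. We build a run $\sigma$ of the original system one operation at a time, learning the answers of a job when we read it. We stop when all items have been found or all jobs have been read, and we pay $OC(\sigma)$. Let $Z$ be the minimum expected payment.

This is a finite Markov decision problem whose state consists of the run so far and the number of missing items. It therefore has an optimal rule that chooses the next operation as a function of that state.

Let $\hat Z$ and $\hat V$ be the analogues of $Z$ and $V$ when each $q_i$ is replaced by $e^{-w_i}$ and the bundles are kept unchanged.

**Lemma 2.7** *We have $Z\le\mathrm{OPT}$, $|Z-\hat Z|\le\varepsilon t_{\min}$ and $|V_0-\hat V_0|\le\varepsilon t_{\min}$.*

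**Proof.** Take an adaptive schedule of finite expected cost. By fixing its random choices we may assume it is deterministic. List its starts and completions in time order. At equal times put completions first, and break other ties by index. Write each completion as a read, and stop when the run problem stops.

Each entry of the list is determined by the answers read before it. The actual times form a timing, and every listed start occurs before the execution ends. We thus have a rule for the run problem that never pays more than the schedule. Hence $Z\le\mathrm{OPT}$.

Every run has $OC(\sigma)\le U$. Let $\bar\ell$ be the highest occupied level, so that $g_{\bar\ell}<2\delta U$. Every play has charge at most
$$\sum_i d_i+\Big(\sum_i t_i+ng_{\bar\ell}\Big)+4g_{\bar\ell}\le(n+1)U.$$
By (2), the two distributions of the $nm$ answers are within total variation distance $nm\eta$. So the expected payment of any fixed rule, in either problem, changes by at most $nm\eta(n+1)U=\varepsilon t_{\min}$. The same then holds for the optimal values. ∎

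**Lemma 2.8** $\hat V_0\le(1+28\varepsilon)\hat Z$.

**Proof.** Let $E_1,\dots,E_m$ be independent exponential variables with mean 1. Let $R(v)$ be the number of $j$ with $E_j>v$. By memorylessness:

$(*)$ Given the values of $R$ on $[0,v]$, the variable $R(v+w)$ has the distribution $\mathrm{Bin}(R(v),e^{-w})$.

Follow an optimal rule for $\hat Z$, telling it after each prefix $\sigma'$ that $R(H(\sigma'))$ items are missing. By $(*)$, the resulting random run $\sigma$ has the correct distribution. Thus $\mathbf E[OC(\sigma)]=\hat Z$.

For a play $\mu$ ending in configuration $x$, define the state $s(\mu)=(x,R(H(\mu)))$. At the end of $\sigma$, either $R(H(\sigma))=0$ or $H(\sigma)=\sum_iw_i$. Since $H(\Phi(\sigma))\ge H(\sigma)$ and all weights are positive, the state $s(\Phi(\sigma))$ is terminal. Let $\mu^*$ be the shortest prefix of $\Phi(\sigma)$ whose state is terminal.

Fix a play $\mu$ and a move $o$ that can follow it. Let $\mathcal E$ be the event that $\mu o$ is a prefix of $\mu^*$. We claim that $\mathcal E$ is determined by the values of $R$ on $[0,H(\mu)]$.

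The event $\mathcal E$ holds exactly when $s(\mu)$ is not terminal and $\mu o$ is a prefix of $\Phi(\sigma)$. The first condition depends only on $R(H(\mu))$. The second holds exactly when $\sigma$ has a prefix $\sigma'o'$, with $o'$ a single operation, such that $\Phi(\sigma')$ is a prefix of $\mu$ and $\mu o$ is a prefix of $\Phi(\sigma'o')$. Any run $\sigma'o'$ with these two properties satisfies
$$H(\sigma')\le H(\Phi(\sigma'))\le H(\mu).$$
Whether $\sigma$ begins with $\sigma'o'$ depends only on the values of $R$ on $[0,H(\sigma')]$. This proves the claim.

Condition on $R$ on $[0,H(\mu)]$. The claim, $(*)$ and the recurrence (3) for $\hat V$ give
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\big(\hat V(s(\mu))-\hat V(s(\mu o))\big)\Big]\le\Pr[\mathcal E]\cdot\mathrm{charge}(o).$$
Sum over the finitely many pairs $(\mu,o)$. The left side telescopes along $\mu^*$ to $\hat V_0$, and the right side sums to $\mathbf E[C(\mu^*)]$. By Theorem 2.6, $C(\mu^*)\le(1+28\varepsilon)OC(\sigma)$. ∎

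**Theorem 2.9** *The expected overall cost of the window schedule is at most $(1+31\varepsilon)\mathrm{OPT}$.*

**Proof.** We have $t_{\min}\le\mathrm{OPT}$. By Lemmas 2.2, 2.7 and 2.8, the cost is at most
$$V_0\le(1+28\varepsilon)(\mathrm{OPT}+\varepsilon t_{\min})+\varepsilon t_{\min}\le(1+31\varepsilon)\mathrm{OPT}.\qquad∎$$

### 2.4 Computing the Window Schedule

In counting arithmetic operations, we treat rounding to a multiple, rounding to a power, and evaluating a logarithm to a prescribed precision as single operations.

**Theorem 2.10** *Let $0<\varepsilon\le1/2$. Consider an instance of the cost model with $n$ jobs of positive duration and $m$ items, where job $i$ supplies each item independently with probability $p_i$. An adaptive schedule of expected overall cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically with $O(n\log n)+f(\varepsilon)nm^2$ arithmetic operations, where $f(\varepsilon)=2^{O(\varepsilon^{-4}\log^4(1/\varepsilon))}$. The bit complexity is $f(\varepsilon)$ times a fixed polynomial in $m$ and the input length.*

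**Proof.** Theorem 2.9 and the initial increase in prices give ratio $(1+31\varepsilon)(1+\varepsilon)\le1+33\varepsilon$. We rescale $\varepsilon$ by a constant factor. It remains to bound the running time.

For each job, compute the least values of $\ell$ at which it has size at most $2^\ell$, is cheap, and is short. Sort these $3n$ events. Keep the candidates of each nonempty type in a balanced search tree ordered by $w_i/d_i'$. A job is inserted once, changes type at most twice, and is removed when it receives a level. We skip values of $\ell$ that have no candidates. At every other value, each nonempty type loses at least one job. So the levels and bundles take $O(n\log n)$ operations.

For a given top level, a configuration is specified by the statuses of at most $NL$ bundles. Each status has at most $2\varepsilon^{-7}+3$ values. There are therefore at most
$$1+n\,(2\varepsilon^{-7}+3)^{NL}\le n\,2^{O(\varepsilon^{-4}\log^4(1/\varepsilon))}$$
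configurations, each with at most $NL+1$ moves. The moves form an acyclic graph. We precompute the product of the $q_i$ in each bundle. For one move, the binomial probabilities and expectations in (3) then take $O(m^2)$ operations over all $r$. The schedule is output as the table of minimizing moves.

The weights and rounded parameters have bit length polynomial in the input length, $\log m$ and $1/\varepsilon$, and can be computed in time polynomial in these. Each value in (3) is the expected charge of a deterministic rule that examines each job at most once. Its denominator divides a common denominator of the charges times the $m$th power of the product of the denominators of the $q_i$. This gives the stated bit complexity. ∎

### 2.5 Oblivious Schedules

**Theorem 2.11** *For the instances of Theorem 2.10, an oblivious schedule whose expected overall cost is within a factor $1+\varepsilon$ of the best oblivious schedule can be computed with $O(n\log n)+f(\varepsilon)\,n\log(2m)$ arithmetic operations.*

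**Proof.** Listing the starts and completions of an oblivious schedule gives a fixed run $\bar\sigma$ that reads every job. The corresponding rule in the run problem follows $\bar\sigma$ until it may stop.

Apply the coupling of Lemma 2.8 to this rule. The random run $\sigma$ is a prefix of $\bar\sigma$. So $\mu^*$ is a prefix of the fixed play $\Phi(\bar\sigma)$, which ends with all bundles done. Under the probabilities $e^{-w_i}$, following this play up to its first terminal state thus has expected charge at most $(1+28\varepsilon)\mathbf E[OC(\sigma)]$. The perturbation bound in Lemma 2.7 holds for each fixed rule. The calculations of Theorems 2.9 and 2.10 therefore show that some fixed play is within $1+33\varepsilon$ of the given schedule.

Let $Q(x)$ be the product of the $q_i$ over the jobs in the done bundles of configuration $x$. In a fixed play, a move from $x$ is made with probability $1-(1-Q(x))^m$. Multiply the charge of each move from $x$ by this probability, which takes $O(\log(2m))$ operations to evaluate. The best fixed play is then a shortest path from the initial configuration to one in which all bundles are done. Carrying it out as in Lemma 2.2 gives a fixed timetable. ∎

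## 3. The Limits of Approximation

Throughout this section $m=1$ and all jobs have the same duration $t$.

**Lemma 3.1** *Some optimal schedule partitions the jobs into nonempty batches $S_1,S_2,\dots$ and starts $S_j$ at time $(j-1)t$. Such a schedule has expected overall cost*
$$\sum_jQ_j\Big(t+\sum_{i\in S_j}d_i\Big),$$
*where $Q_j$ is the product of the $q_i$ over the batches before $S_j$.*

**Proof.** Round every start time down to a multiple of $t$. If one job completed by the start of another, it still does, and no completion is delayed. So the cost does not increase for any outcome. Removing empty batches does not increase it either. The formula is immediate. ∎

We reduce from 3-Partition. Its input consists of positive integers $B$ and $a_1,\dots,a_{3k}$, with $B/4<a_i<B/2$ and total $A=\sum_ia_i=kB$. The question is whether the $a_i$ can be partitioned into sets of sum $B$. This is NP-complete even when $A$ is bounded by a polynomial in $k$ [6].

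Put
$$y=\frac1{2A},\qquad\beta=1-y,\qquad\alpha=y\beta^{B-1}\Big(1-\frac y2\Big),\qquad t=1-\beta^B-\alpha B.$$
For each $a_i$, create a job with price $\alpha a_i$ and failure probability $\beta^{a_i}$. Add a job 0 with price 2 and failure probability $1/2$. All these numbers are rationals with polynomially many bits. Let
$$K=1+(1+t)\beta^A,\qquad\Delta=\frac{y^2}8=\frac1{32A^2}.$$

**Lemma 3.2** *We have $0<t<1$. If the required partition exists, then $\mathrm{OPT}\le K<3$. Otherwise $\mathrm{OPT}\ge K+\Delta$.*

**Proof.** Bernoulli's inequality gives $\beta^A\ge1/2$. For integers $x\ge0$, define
$$\varphi(x)=t+\alpha x-(1-\beta^x).$$
Then $\varphi(B)=0$ and $\varphi(x+1)-\varphi(x)=\alpha-y\beta^x$. The number $\alpha$ is the midpoint of $y\beta^{B-1}$ and $y\beta^B$, and its distance from each is $y^2\beta^{B-1}/2\ge y^2/4$. So the difference is at most $-y^2/4$ for $x<B$, and at least $y^2/4$ for $x\ge B$. It follows that
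$$\varphi(x)\ge y^2/4\qquad\text{for all }x\ne B.$$
In particular $t=\varphi(0)>0$. Clearly $t<1$, and hence $K<3$.

Take a schedule as in Lemma 3.1, with job 0 in batch $J+1$. For $j\le J$, let $x_j$ be the sum of the $a_i$ in batch $j$. Since $Q_j(1-\beta^{x_j})=Q_j-Q_{j+1}$, the expected cost is at least
$$\sum_{j\le J}Q_j(t+\alpha x_j)+Q_{J+1}(t+2)=1+\sum_{j\le J}Q_j\varphi(x_j)+(1+t)Q_{J+1}. \tag{7}$$
Equality holds if job 0 is alone in the last batch. Thus a valid partition, followed by job 0, costs exactly $K$.

In (7), every $Q_j$ is at least $\beta^A\ge1/2$. Suppose no valid partition exists. Then either some $x_j\ne B$, or $\sum_{j\le J}x_j<A$. In the first case $Q_j\varphi(x_j)\ge\Delta$. In the second case $Q_{J+1}\ge\beta^{A-1}\ge\beta^A+y/2$. In both cases (7) is at least $K+\Delta$. ∎

The exponential time hypothesis [8] implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

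**Theorem 3.3** *The following statements hold for the cost model with one item and equal durations.*

*(a) There is no fully polynomial time approximation scheme unless P = NP.*

*(b) Under the exponential time hypothesis, there is a constant $c>0$ such that no approximation scheme runs in time $2^{O(\varepsilon^{-c})}$ times a fixed polynomial in the input length.*

*(c) Finding an optimal schedule is strongly NP-hard: it is NP-hard even when all numerators and denominators are bounded by a polynomial in $n$.*

**Proof.** Take $\varepsilon=1/(100A^2)$. Then $(1+\varepsilon)K<K+\Delta$. The expected cost of a timetable can be evaluated exactly in polynomial time. By Lemma 3.2, a $(1+\varepsilon)$-approximate schedule therefore decides the 3-Partition instance. This proves (a).

For (b), a polynomial reduction takes a 3-SAT instance with $v$ variables to a 3-Partition instance with $A\le v^a$, for some constant $a$. With $c=1/(4a)$, the supposed scheme would solve 3-SAT in time $2^{O(\sqrt v)}$.

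For (c), let $n=3k+1$. Round $t$, the prices and the failure probabilities up to multiples of
$$\xi=\frac1{100A^2n(n+5)}.$$
Fix a partition into nonempty batches. Before rounding, every outcome costs at most $nt+\alpha A+2\le n+3$. Rounding moves the distribution of outcomes by at most $n\xi$ in total variation, and changes the cost of each outcome by at most $2n\xi$. So the expected cost changes by at most $n(n+5)\xi<\Delta/3$.

After rounding, the optimum is thus below $K+\Delta/3$ if the required partition exists, and above $K+2\Delta/3$ otherwise. Some multiple of $\xi$ lies between these two values and serves as the threshold. ∎
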